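# Revenue in Truthful Combinatorial Auctions: Where the Logarithmic Barrier Breaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much revenue a truthful combinatorial auction of $m$ items can guarantee without a prior. Our benchmark $\Delta$ is the increase in optimal welfare from a second copy of every item. It equals the VCG revenue for a single item, for additive bidders, and for two bidders. For *submodular* bidders we give a universally truthful mechanism that runs in polynomial time with demand and value queries and earns $\Delta/O((\log\log m)^2)$ in expectation. Unlike the known welfare guarantees, this one cannot extend to XOS or subadditive bidders. With unlimited computation, the best ratio is $\widetilde\Theta(\sqrt{\log m})$ for *XOS* bidders and $\Theta(\log m)$ for *subadditive* bidders. Nor can $\Delta$ be replaced by the VCG revenue: earning an $\omega(1/\log m)$ fraction of it from submodular bidders requires $2^{\Omega(\sqrt m)}$ communication.

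## 1 Introduction

A seller owns a set $M$ of $m$ items and faces a set $N$ of $n$ bidders, each with a private valuation $v_i:2^M\to\mathbb R_{\ge0}$. The VCG mechanism is truthful and attains the optimal welfare $\mathsf{OPT}$, but it is intractable. A long line of work replaces it by efficient mechanisms that learn item prices from some bidders and post them to others [KV12, Dob16, AS19]. With a single mechanism of this kind, Assadi, Kesselheim and Singla [AKS21] approximate welfare within $O((\log\log m)^2)$ for submodular and XOS bidders and within $O((\log\log m)^3)$ for subadditive bidders. Rubinstein and Singla [RS26] recently improved the XOS bound to $O(\log\log m)$.

The analysis of [AKS21] shows that utility plus revenue is large, but says nothing about the seller's share. VCG does more than allocate well: when bidders compete, it makes them pay. *Can an efficient truthful mechanism turn competition into revenue as well?*

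The prior-free revenue guarantees we know for these valuation classes all lose at least a logarithmic factor. Given an estimate of $\mathsf{OPT}$, item pricing earns $\mathsf{OPT}/2^{O(\sqrt{\log m\log\log m})}$ from subadditive bidders with a static price [BBM08], and $\mathsf{OPT}/O(\log^2m)$ with dynamic prices [CHK09]. With unlimited computation, Micali and Valiant [MV07] come within a logarithmic factor of the optimal welfare without the top bidder. Against such benchmarks the logarithm is unavoidable, because they count the value of bidders who have no rival, and the seller can only guess the scale of that value.

We therefore count only the value for which there is competition. Let $\mathsf{OPT}_2$ be the maximum of $\sum_iv_i(S_i)$ over bundles $S_1,\dots,S_n\subseteq M$ in which each item appears at most twice. The *second-copy benchmark* is
$$\Delta:=\mathsf{OPT}_2-\mathsf{OPT}.$$
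For one item, $\Delta$ is the second-highest value. For additive bidders, and for any two bidders, it is exactly the VCG revenue. It is always at least the revenue of VCG when the bidders merge into any two consortia. In particular, it is at least the optimal welfare of the losing bidders. We call a mechanism *$\alpha$-competitive* if its expected revenue is at least $\Delta/\alpha$ on every instance.

**Our Results.** The three classes that [AKS21] handles together for welfare have three different rates for revenue.

> **Main Result.** For submodular bidders there is a universally truthful $O((\log\log m)^2)$-competitive mechanism that runs in polynomial time with demand and value queries. For the larger classes the competitive ratios are as follows.

| Bidders | Every truthful mechanism | Unlimited computation | Polynomial time |
|---|---|---|---|
| XOS | $\Omega(\sqrt{\log m})$ | $O(\sqrt{\log m\log\log m})$ | $O((\log m)^{2/3}(\log\log m)^3)$ |
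| Subadditive | $\Omega(\log m)$ | $O(\log m)$ | $O(\log m\,(\log\log m)^3)$ |

The last column uses demand and value queries, and its XOS entry also uses XOS queries. Tossing a coin between any of our mechanisms and a welfare mechanism gives both guarantees at once.

Two further results accompany these bounds.

- For any fixed $\varepsilon>0$, consider submodular instances with $\mathsf{OPT}_2\ge(1+\varepsilon)\mathsf{OPT}$. On these we earn a *constant* fraction of $\mathsf{OPT}$ as revenue (Theorem 1). This also gives a constant welfare approximation on such instances, where [RS26] gives $O(\log\log m)$.
- The VCG revenue can be much larger than $\Delta$, and one might hope to compete with it instead. For that benchmark the logarithmic barrier holds against all truthful mechanisms with polynomial communication, already for submodular bidders (Theorem 5).

**Our Techniques.** Since $\Delta$ is a difference, an analysis that loses a constant factor on either term loses everything. Our starting point is an exact property of the greedy algorithm of Dobzinski, Nisan and Schapira [DNS05]: the bidders' utilities, each measured at the prices she finds on arrival, sum to at most $\mathsf{OPT}$. At zero prices their utilities sum to at least $\mathsf{OPT}_2$. So the greedy prices destroy at least $\Delta$ of utility.

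We collect this lost utility by offering the greedy prices at increasing discounts, with each bidder placed in a random phase. Descending prices with random arrivals were used in [CHK09]. From [AKS21] we take the idea of deleting one bidder and considering every phase in which she might have appeared. Our new step chains together her hypothetical purchases from all phases. By submodularity, her whole loss is charged to payments, even when her most valuable items were sold to others for almost nothing.

The number of phases depends only on $\mathsf{OPT}/\Delta$. When this ratio exceeds $\log m$, guessing the scale of the values already earns enough.

An XOS bidder, in contrast, may pay a premium only for nearly *all* of a bundle. Our lower bounds use bundles that fit into two copies of the items but of which only a few can be nearly completed from one copy.

**Further Related Work.** Competitive analysis of prior-free revenue goes back to Goldberg et al. [GHK+06]. Goel, Khani and Paes Leme [GKP15] proposed the minimum core revenue as a benchmark and obtained sublogarithmic ratios in a single-parameter advertising model. Core revenue is at least VCG revenue [AM02], so our communication lower bound applies to their benchmark too. The losers' welfare is the auction analogue of the best disjoint solution used to measure frugality in procurement [Tal03].

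## 2 Preliminaries

**Notation.** For a price vector $\mathbf p$ we write $\mathbf p(S)=\sum_{e\in S}p_e$. Marginal values are $v(T\mid S)=v(S\cup T)-v(S)$. Throughout, $(S_1^\star,\dots,S_n^\star)$ attains $\mathsf{OPT}_2$, so each item lies in at most *two* of these sets. In the analysis, bidder 1 is a bidder with the largest $v_i(M)$, and $\mathsf{OPT}_-$ is the optimal welfare without her.

We write $\mathsf{Pay}_i$ for the payment of bidder $i$ and $\mathsf{Rev}$ for the total revenue. Under item prices, $\mathsf{Rev}(S)$ is the revenue from the items of $S$. Logarithms are binary, and $m$ is sufficiently large.

All our mechanisms are universally truthful, that is, distributions over deterministic truthful mechanisms. They are also individually rational with nonnegative payments.

### 2.1 Valuation Functions

Valuations are monotone with $v(\emptyset)=0$. The following classes are nested, from smallest to largest.

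- $v$ is *submodular* if $v(T\mid S)$ is nonincreasing in $S$.
- $v$ is *XOS* if every set $S$ has *supporting prices*: a vector $\mathbf q\ge0$ with $\mathbf q(S)=v(S)$ and $\mathbf q(T)\le v(T)$ for all $T\subseteq S$.
- $v$ is *subadditive* if $v(S\cup T)\le v(S)+v(T)$.

A value query returns $v(S)$. A demand query returns a maximizer of $v(S)-\mathbf p(S)$, with ties broken by a fixed rule. An XOS query returns supporting prices for $S$. For submodular $v$, the marginal values of the items of $S$ in any order are supporting prices, so value queries suffice.

**Observation 2.1.** *For subadditive bidders, $\mathsf{OPT}_2\le2\,\mathsf{OPT}$. Both $\Delta$ and the VCG revenue are at most $2\,\mathsf{OPT}_-$.*

*Proof.* For each item, keep one of its two copies at random. Bidder $i$ retains a uniformly random subset $T$ of $S_i^\star$. Since $v_i(T)+v_i(S_i^\star\setminus T)\ge v_i(S_i^\star)$, she retains at least half her value in expectation.

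Applying this to the bidders other than 1 gives $\mathsf{OPT}_2\le v_1(M)+2\,\mathsf{OPT}_-\le\mathsf{OPT}+2\,\mathsf{OPT}_-$. In VCG, bidder 1 pays at most $\mathsf{OPT}_-$. The others pay at most their values, which sum to at most $\mathsf{OPT}_-$. ∎

### 2.2 Greedy Prices

For a set $C$ of XOS bidders, let $u_C(\mathbf p)$ be the maximum of $\sum_{i\in C}(v_i(A_i)-\mathbf p(A_i))$ over disjoint bundles $A_i$. We write $u_i$ for $u_{\{i\}}$.

The operation $\mathtt{Raise}(C)$ picks maximizing bundles at the current prices. It then resets the prices of the items in each $A_i$ to supporting prices for $v_i$ on $A_i$. No items are actually allocated. For single bidders this is the greedy step of [DNS05].

**Lemma 2.2.** *Start from $\mathbf p^1=\mathbf 0$ and apply $\mathtt{Raise}$ to disjoint sets $C_1,\dots,C_T$ in turn, obtaining $\mathbf p^2,\dots,\mathbf p^{T+1}$. Then no price ever decreases, and*
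$$\sum_{\ell=1}^Tu_{C_\ell}(\mathbf p^\ell)=\mathbf p^{T+1}(M)\le\mathsf{OPT}.$$

*Proof.* Suppose an item $e\in A_i$ had supporting price $q_e<p_e$. Dropping $e$ would lose at most $q_e$ in value and save $p_e$, contradicting maximality. So no price decreases, and step $\ell$ raises the total price by exactly $u_{C_\ell}(\mathbf p^\ell)$. Giving each item to the last bidder who priced it yields welfare at least $\mathbf p^{T+1}(M)$. ∎

### 2.3 Two Facts about Posted Prices

The first fact is a continuous form of the random-price argument of [BBM08].

**Observation 2.3.** *Let $f(c)=\max_A(V_A-cP_A)$ over finitely many options $A$, with maximizer $A(c)$. If $c$ has density $1/(c\ln(1/\varepsilon))$ on $[\varepsilon,1]$, then*
$$\mathbb E[cP_{A(c)}]=\frac{f(\varepsilon)-f(1)}{\ln(1/\varepsilon)}.$$

This holds because $f'(c)=-P_{A(c)}$ almost everywhere. We call such a $c$ *log-uniform* on $[\varepsilon,1]$.

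**Fact 2.4** ([Mye81]). *A buyer with random value $b$ for one good picks a best option from a menu of (probability, price) pairs that includes $(0,0)$. Her expected payment is at most $\sup_t t\cdot\Pr[b\ge t]$.*

## 3 The Descending-Price Mechanism

In this section and the next, bidders are submodular. The mechanism is designed for instances with $\Delta\ge\varepsilon\,\mathsf{OPT}$ for a given $\varepsilon$. We remove this assumption in §5.

### 3.1 Existence of Good Reference Prices

Define the *shortfall* of bidder $i$ at prices $\mathbf p$ by
$$s_i(\mathbf p):=\max\{0,\;v_i(S_i^\star)-u_i(\mathbf p)\}.$$
We want prices, learned from some bidders, at which the remaining bidders have a large total shortfall. Half of the bidders may not be enough. If unit-demand bidders barely outnumber identical items, a free item remains until almost the end. We therefore try several sample sizes.

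Give each bidder an independent uniform time $t_i\in[0,1]$, and apply $\mathtt{Raise}(\{i\})$ in order of time, starting from zero prices. Let $\mathbf p^{(j)}$ be the prices at time $1-2^{-j}$, and let $N_j=\{i:t_i>1-2^{-j}\}$.

**Lemma 3.1.** *For every integer $k\ge1$,*
$$\sum_{j=1}^k\mathbb E\Big[\sum_{i\in N_j}s_i(\mathbf p^{(j)})\Big]\ge\Delta-2^{1-k}\,\mathsf{OPT}.$$

*Proof.* Let $\mathbf p^{-i}(t)$ be the prices at time $t$ when bidder $i$ is deleted. This path is independent of $t_i$ and agrees with the true path before $t_i$. Put $G(t)=\sum_i\mathbb E[s_i(\mathbf p^{-i}(t))]$. The $j$-th term of the sum then equals $2^{-j}G(1-2^{-j})$.

Bidder $i$ finds the prices $\mathbf p^{-i}(t_i)$ on arrival, so Lemma 2.2 gives
$$\int_0^1G(t)\,dt\ \ge\ \mathsf{OPT}_2-\mathbb E\sum_iu_i(\mathbf p^{-i}(t_i))\ \ge\ \Delta.$$
Since prices only rise, $G$ is nondecreasing. Its integral over $[1-2^{1-j},1-2^{-j}]$ is therefore at most the $j$-th term. Since $G\le\mathsf{OPT}_2\le2\,\mathsf{OPT}$, its integral over $[1-2^{-k},1]$ is at most $2^{1-k}\mathsf{OPT}$. ∎

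### 3.2 Discounting the Reference Prices

> **$\mathtt{DescendingPriceMechanism}(N,M,k)$**
>
> 1. Draw the times $t_i$ and a uniform $j\in\{1,\dots,k\}$.
> 2. Compute $\mathbf p=\mathbf p^{(j)}$ from the bidders outside $N_j$. These bidders receive nothing.
> 3. Give each $i\in N_j$ an independent uniform phase $r_i\in\{0,1,\dots,k+1\}$.
> 4. For $r=0,\dots,k$, visit the bidders of phase $r$ in a fixed order. Each buys a demanded bundle of the unsold items at prices $2^{-r}\mathbf p$.
> 5. Bidders of phase $k+1$ receive nothing.

A bidder has no influence on the offer made to her, so the mechanism is universally truthful. Each bidder answers at most one demand query and $m$ value queries.

**Theorem 1.** *For submodular bidders and every $k\ge1$, the mechanism satisfies*
$$\mathbb E[\mathsf{Rev}]\ \ge\ \frac{\Delta-(k+1)2^{1-k}\,\mathsf{OPT}}{6k(k+2)}.$$
*In particular, given $\varepsilon\in(0,1]$, the choice $k=12+\lceil2\log(1/\varepsilon)\rceil$ earns $\Omega(\Delta/\log^2(2/\varepsilon))$ whenever $\Delta\ge\varepsilon\,\mathsf{OPT}$.*

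## 4 The Analysis

Theorem 1 rests on a guarantee for each individual bidder.

**Proposition 4.1.** *Fix the outcome of Steps 1 and 2, a bidder $i\in N_j$, and the phases of all other bidders. Then*
$$2(k+2)\cdot\mathbb E_{r_i}\big[\mathsf{Pay}_i+\mathsf{Rev}(S_i^\star)\big]\ \ge\ s_i(\mathbf p)-2^{-k}\mathbf p(S_i^\star).$$

The corresponding statement in [AKS21] has the bidder's utility on the left. Here both terms are money. We first derive the theorem.

*Proof of Theorem 1.* Each item lies in at most two sets $S_i^\star$. Hence $\sum_i(\mathsf{Pay}_i+\mathsf{Rev}(S_i^\star))\le3\,\mathsf{Rev}$, and $\sum_i\mathbf p(S_i^\star)\le2\,\mathsf{OPT}$ by Lemma 2.2. Summing the proposition over $N_j$ and taking expectations gives
$$6(k+2)\,\mathbb E[\mathsf{Rev}\mid j]\ \ge\ \mathbb E\Big[\sum_{i\in N_j}s_i(\mathbf p^{(j)})\Big]-2^{1-k}\mathsf{OPT}.$$
Averaging over $j$ and applying Lemma 3.1 proves the first claim. The stated $k$ satisfies $4(k+1)\le2^{k/2}\le\varepsilon2^k$, so the numerator is at least $\Delta/2$ when $\Delta\ge\varepsilon\,\mathsf{OPT}$. ∎

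*Proof of Proposition 4.1.* Write $v=v_i$ and $S=S_i^\star$. Consider the run of Step 4 without bidder $i$, and denote its revenue by $\mathsf{Rev}^{-i}$.

For $0\le r\le k$, let $R_r$ be the set of items unsold at the moment when $i$ would be visited in phase $r$. Let $X_r\subseteq R_r$ be the bundle she would buy there. Then $R_0\supseteq\dots\supseteq R_k$, and the optimality of $X_r$ gives
$$v(T\mid X_r)\le2^{-r}\mathbf p(T)\qquad\text{for all }T\subseteq R_r.\tag{1}$$
Put $X=X_0\cup\dots\cup X_k$ and $Y=S\setminus R_0$. We show that $X\cup Y$ is nearly as valuable as $S$, and yet not much more valuable than $u_i(\mathbf p)$.

**Claim 4.2.** $v(S)\le v(X\cup Y)+2\,\mathsf{Rev}^{-i}(S\setminus Y)+2^{-k}\mathbf p(S)$.

*Proof.* For $e\in S\setminus Y$, let $r$ be the last index with $e\in R_r$. By submodularity and (1),
$$v(e\mid X\cup Y)\le v(e\mid X_r)\le2^{-r}p_e.$$
If $r<k$, then $e$ was sold in phase $r$ or $r+1$, so $2^{-r}p_e\le2\,\mathsf{Rev}^{-i}(\{e\})$. Otherwise the bound is $2^{-k}p_e$. Summing these marginal values over $e$ bounds $v(S\mid X\cup Y)$. ∎

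**Claim 4.3.** $v(X\cup Y)\le u_i(\mathbf p)+\mathsf{Rev}^{-i}(Y)+2\sum_{r=0}^k2^{-r}\mathbf p(X_r)$.

*Proof.* By the definition of $u_i$, we have $v(X_0\cup Y)\le u_i(\mathbf p)+\mathbf p(X_0)+\mathbf p(Y)$. The items of $Y$ were sold in phase 0, so $\mathbf p(Y)=\mathsf{Rev}^{-i}(Y)$.

Now add $X_1,\dots,X_k$ in order. By submodularity, adding $X_r$ gains at most $v(X_r\mid X_{r-1})$. Since $X_r\subseteq R_{r-1}$, inequality (1) bounds this by $2\cdot2^{-r}\mathbf p(X_r)$. ∎

The two claims together give
$$s_i(\mathbf p)\le2\Big(\sum_{r=0}^k2^{-r}\mathbf p(X_r)+\mathsf{Rev}^{-i}(S)\Big)+2^{-k}\mathbf p(S).$$
If $r_i=r\le k$, then $\mathsf{Pay}_i=2^{-r}\mathbf p(X_r)$. If $r_i=k+1$, then $\mathsf{Rev}(S)=\mathsf{Rev}^{-i}(S)$. Each of these events has probability $1/(k+2)$, which proves the proposition. ∎

## 5 Removing the Extra Assumption

When $\Delta$ is far below $\mathsf{OPT}$, we add a random entry fee to a welfare mechanism, in the spirit of [MV07].

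**Theorem 2.** *For submodular bidders there is a universally truthful $O((\log\log m)^2)$-competitive mechanism that runs in polynomial time with demand and value queries.*

**Lemma 5.1.** *Let $\mathcal A$ be a universally truthful, individually rational mechanism with nonnegative payments. Suppose it approximates welfare within $\gamma\le m$ in expectation on some class of valuations. Then there is a universally truthful mechanism for that class, efficient if $\mathcal A$ is, with expected revenue*

*(a) $\Omega(\mathsf{OPT}_-/\gamma)$ if $v_1(M)\ge\mathsf{OPT}_-$, and*

*(b) $\Omega(\mathsf{OPT}/(\gamma\log m))$ otherwise.*

*Proof.* Put each bidder into a sample $Q$ independently with probability $1/2$. Sampled bidders receive nothing. Let $\psi=\max_{i\in Q}v_i(M)$, or $0$ if $Q$ is empty, and let $J=\lceil\log(8\gamma m)\rceil$. Choose one of three branches uniformly.

1. Simulate $\mathcal A$ on $Q$ and let $a$ be the resulting welfare. Sell $M$ at price $a$ to the first unsampled bidder with $v_i(M)\ge a$.
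2. Run $\mathcal A$ on $N\setminus Q$.
3. Run $\mathcal A$ on $N\setminus Q$ and draw $s$ uniformly from $\{0,\dots,J\}$. Each bidder either accepts her outcome and pays an extra $2^{-s}\psi$, or leaves with nothing and pays nothing.

The first two branches are clearly truthful. In the third, a bidder's final utility is a nondecreasing function of her utility in $\mathcal A$, so this branch is truthful too.

For (a), condition on $1\notin Q$. Then $a\le\mathsf{OPT}_-\le v_1(M)$, so branch 1 makes a sale, and $\mathbb E[a]\ge\mathsf{OPT}_-/(2\gamma)$.

For (b), we have $\mathsf{OPT}\le2\,\mathsf{OPT}_-$. Condition on $1\in Q$, so that $\psi=v_1(M)$. The expected welfare of $\mathcal A$ on $N\setminus Q$, which is its revenue plus the bidders' utilities, is at least $\mathsf{OPT}/(4\gamma)$.

At most $m$ utilities are positive, so those below $2^{-J}\psi$ sum to at most $\mathsf{OPT}/(8\gamma)$. Every other utility $u$ is at most $\psi$, and so one of the $J+1$ fees lies in $(u/2,u]$. Hence the conditional expected revenues $\rho_2,\rho_3$ of branches 2 and 3 satisfy $\rho_2+2(J+1)\rho_3\ge\mathsf{OPT}/(8\gamma)$. ∎

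We use two choices of $\mathcal A$. VCG has $\gamma=1$. The mechanism of [AKS21, Theorem 2] runs in polynomial time with demand and value queries, and has $\gamma=O((\log\log m)^2)$ for XOS bidders and $\gamma=O((\log\log m)^3)$ for subadditive bidders. It consists of posted prices and a second-price auction, so it meets the conditions of the lemma.

*Proof of Theorem 2.* Toss a coin between Theorem 1 with $\varepsilon=1/\log m$ and Lemma 5.1 applied to [AKS21]. If $\Delta\ge\mathsf{OPT}/\log m$, the former earns $\Omega(\Delta/(\log\log m)^2)$. Otherwise both cases of the lemma give $\Omega(\Delta/\gamma)$, using Observation 2.1 in case (a). ∎

## 6 XOS and Subadditive Bidders

### 6.1 Lower Bounds

**Theorem 3.** *Every mechanism that is truthful and individually rational in expectation has competitive ratio $\Omega(\sqrt{\log m})$ for XOS bidders and $\Omega(\log m)$ for subadditive bidders, regardless of its running time.*

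*Proof.* Let $K=\lfloor(\log m)/4\rfloor$ and $n=4^K$. For each level $k\in\{1,\dots,K\}$, take a separate complete graph on $n_k=n2^{-k}$ vertices. The edges of these graphs are items. There are at most $n^2/6$ of them, so at least $n$ further items remain, which we call dummies.

The $n$ bidders are drawn independently. With probability $2^{-k}$, a bidder has base value $b=2^k$ and picks a uniform vertex of level $k$. Let $E$ be the set of edges at that vertex. With the remaining probability her valuation is zero, and we set $b=0$. She values a nonempty set $S$ at $b(1+g(S))$, where $g$ is one of the following.

- *Subadditive case.* Let $\eta=1$ and $g(S)=\mathbf 1[E\subseteq S]$. Every nonempty set has value in $[b,2b]$, so the valuation is subadditive.
- *XOS case.* Let $\eta=K^{-1/2}$ and $g(S)=\max\{0,(1+\eta)|S\cap E|/|E|-1\}$. The valuation is the maximum of a unit-demand and an additive function, so it is XOS.

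In both cases $0\le g\le\eta$ and $g(E)=\eta$. We call $b\cdot g(S)$ the bidder's *bonus*.

*Every allocation has total bonus at most $3n$.* In the subadditive case, any two sets $E$ of one level intersect. So at most one bidder per level has a bonus, and the total is at most $2^{K+1}\le n$.

In the XOS case, suppose $s$ bidders of level $k$ have positive bonus. Each holds more than half of her edges, so their vertices are distinct. Each also misses at most $\eta n_k$ of her edges. An edge between two of these vertices is missed by at least one of its endpoints. Thus $\binom s2\le s\eta n_k$, so $s\le2\eta n_k+1$. The total bonus is at most
$$\sum_k\eta2^k(2\eta n_k+1)\le2\eta^2nK+2^{K+1}\le3n.$$

*The benchmark is large.* A bidder picks any given vertex with probability $1/n$, so each vertex is picked by someone with probability at least $1/2$. With two copies, we can give every bidder a dummy and give one bidder at each picked vertex all her edges. The expected total bonus is then at least $\eta nK/2$. Since $\mathsf{OPT}\le\sum_ib_i+3n$, we get $\mathbb E[\Delta]\ge\eta nK/2-3n$.

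*The revenue is small.* We use the price-discounting argument attributed to Nisan (see [CHK07, RW15]). Fix a bidder. For each of her types $\theta$, let $x_\theta$ be her probability of a nonempty bundle, $y_\theta$ her expected bonus, and $P_\theta$ her expected payment. These are averaged over the other bidders and the mechanism's coins.

Offer a single-good buyer of value $b$ the menu consisting of $(0,0)$ and all pairs $(x_\theta,P_\theta/2)$. Let $(x',P'/2)$ be her choice. For a type $\theta$ with base value $b$,
$$bx_\theta+y_\theta-P_\theta\ge bx'-P'\qquad\text{and}\qquad bx'-P'/2\ge bx_\theta-P_\theta/2.$$
The first inequality follows from truthfulness and individual rationality, and the second from the buyer's choice. Adding them gives $P_\theta\le P'+2y_\theta$.

Since $t\Pr[b\ge t]\le2$ for all $t$, Fact 2.4 gives $\mathbb E[P']\le4$. Summing over the bidders, $\mathbb E[\mathsf{Rev}]\le4n+2\cdot3n=10n$. The competitive ratio is therefore $\Omega(\eta K)$. ∎

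### 6.2 Upper Bounds

**Theorem 4.** *There are universally truthful mechanisms with the following competitive ratios.*

*(i) For subadditive bidders: $O(\log m)$ with unlimited computation, and $O(\log m\,(\log\log m)^3)$ in polynomial time with demand and value queries.*

*(ii) For XOS bidders: $O(\sqrt{\log m\log\log m})$ with unlimited computation.*

*(iii) For XOS bidders: $O((\log m)^{2/3}(\log\log m)^3)$ in polynomial time with demand, value and XOS queries.*

Part (i) follows from Observation 2.1, because Lemma 5.1 always earns $\Omega(\mathsf{OPT}_-/(\gamma\log m))$. For the other parts we serve so few bidders that each can have nearly all of her bundle.

*Proof of (ii).* Let $T=\lceil\sqrt{\log m/\log\log m}\,\rceil$. Assign the bidders independently and uniformly to groups $C_1,\dots,C_T$, and let $\mathbf p^\ell$ be as in Lemma 2.2. Draw $\ell$ uniformly and $c$ log-uniformly from $[1/T,1]$. Run VCG on $C_\ell$, with the seller taking part as an additive bidder with values $c\mathbf p^\ell$.

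These values do not depend on the reports of $C_\ell$, so the mechanism is truthful. A bidder who wins $A_i$ pays at least $c\mathbf p^\ell(A_i)$, since without her the seller could keep $A_i$. By Observation 2.3,
$$T\ln T\cdot\mathbb E[\mathsf{Rev}]\ \ge\ \mathbb E\sum_\ell u_{C_\ell}(\mathbf p^\ell/T)-\mathbb E\sum_\ell u_{C_\ell}(\mathbf p^\ell).$$

The last sum is at most $\mathsf{OPT}$ by Lemma 2.2. To bound the first sum, give each bidder $i$ those items of $S_i^\star$ that lie in no other set $S_{i'}^\star$ of her group. She keeps each item with probability at least $1-1/T$. Using supporting prices, the expected total value is at least $(1-1/T)\mathsf{OPT}_2$, and the total price is at most $2\,\mathsf{OPT}/T$. Hence
$$T\ln T\cdot\mathbb E[\mathsf{Rev}]\ge\Delta-4\,\mathsf{OPT}/T.$$
If $\Delta\ge8\,\mathsf{OPT}/T$, the ratio is at most $2T\ln T$. Otherwise Lemma 5.1 with VCG has ratio $O((\log m)/T)$. Toss a coin between the two mechanisms. ∎

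For (iii), posted prices replace VCG. Each item then needs a learned reserve price to protect it from cheap sales. We use practice rounds as in [AKS21] and one online learner per item as in [RS26]. Our learner aims for an item that rarely sells, whereas theirs aims for a median price.

*Proof of (iii).* Let $\varepsilon=(\log m)^{-1/3}$, $W=\log(8m^2/\varepsilon^2)$, $T=\lceil\varepsilon^{-2}\ln W\rceil$ and $\lambda=\sum_{\ell=1}^T1/\ell$.

> **$\mathtt{ReserveLearningMechanism}(N,M)$**
>
> 1. Put each bidder into $Q$ independently with probability $\varepsilon$. Set $\psi=\max_{i\in Q}v_i(M)$, and stop if $Q$ is empty or $\psi=0$.
> 2. Give every other bidder an independent uniform round in $\{1,\dots,T+1\}$ and an independent log-uniform $c_i\in[\varepsilon,1]$. Order these bidders by round, with a fixed order inside each round. Let $\mathbf p^{[i]}$ be the prices obtained by applying $\mathtt{Raise}$ to the predecessors of $i$ one at a time.
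> 3. Each item keeps a measure on $[\varepsilon^2\psi/(2m),\,4m\psi]$. Initially an interval $[a,b]$ has mass $\log(b/a)$, so the total mass is $W$.
> 4. For $\ell=1,\dots,T$:
>    - Set the reserve $r^\ell_e$ so that an $\varepsilon$ fraction of the mass of item $e$ lies below it.
>    - Start with all of $M$. Each bidder $i$ of round $\ell$ in turn buys from the remaining items at prices $\mathbf r^\ell+c_i\mathbf p^{[i]}$.
>    - Multiply the measure below $r_e^\ell$ by $1/2$ if $e$ was sold, and by $1+\varepsilon$ if it was not.
> 5. Implement the sales of just one round, choosing $\ell\le T$ with probability $1/(\lambda(T+1-\ell))$.

Each bidder receives at most one offer, and it does not depend on her reports. So the mechanism is truthful.

*The reserves.* Fix an item $e$ and a number $q\in[\varepsilon\psi/m,\,4m\psi]$. Call a round *good* if $e$ is unsold and $r_e^\ell\le\varepsilon q$. Define three counts:

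- $n_1$, the rounds in which $e$ is sold;
- $n_2$, the rounds in which $e$ is unsold and $r_e^\ell>\varepsilon q$;
- $n_3$, the rounds in which $e$ is sold and $r_e^\ell>\varepsilon q/2$.

The final mass of $[\varepsilon q/2,\varepsilon q]$ is at most the final total mass, so
$$(1+\varepsilon)^{n_2}\,2^{-n_3}\le W(1+\varepsilon^2)^T(1-\varepsilon/2)^{n_1}.$$
Taking logarithms gives $n_1+n_2\le4\varepsilon T+2n_3/\varepsilon$. Each round counted by $n_3$ earns at least $\varepsilon q/2$ from $e$. Writing $\mathsf{Rev}_\ell$ for the revenue in round $\ell$, we obtain
$$q\cdot\#\{\text{good rounds}\}\ \ge\ (1-4\varepsilon)Tq-\frac4{\varepsilon^2}\sum_\ell\mathsf{Rev}_\ell(\{e\}).\tag{2}$$

*One bidder.* Fix $Q$ with $\psi\ge\mathsf{OPT}/(4m)$, a bidder $i\notin Q$, and the random draws of all other bidders. Let $\mathbf q$ be supporting prices for $v_i$ on $S_i^\star$, and let $B_i=\{e\in S_i^\star:q_e\ge\varepsilon\psi/m\}$. Note that $q_e\le\mathsf{OPT}\le4m\psi$.

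In the run without $i$, let $\Gamma_\ell$ be the set of $e\in B_i$ for which round $\ell$ is good with $q=q_e$. If $i$ is placed in round $\ell$, all of $\Gamma_\ell$ is available to her, with total reserve at most $\varepsilon\mathbf q(\Gamma_\ell)$. By Observation 2.3, her expected payment $P_\ell$ in that round satisfies
$$\ln(1/\varepsilon)\,P_\ell\ \ge\ (1-\varepsilon)\mathbf q(\Gamma_\ell)-\varepsilon\mathbf p^{[i]}(S_i^\star)-u_i(\mathbf p^{[i]}).\tag{3}$$

Every round is implemented with probability at least $1/(\lambda T)$. With probability $(T+1-\ell)/(T+1)$, bidder $i$ comes after round $\ell$ and leaves that round unchanged. Therefore
$$\frac1{T+1}\sum_\ell P_\ell\le\lambda T\,\mathbb E[\mathsf{Pay}_i],\qquad\frac1{T+1}\sum_\ell\mathsf{Rev}_\ell^{-i}(S_i^\star)\le\lambda\,\mathbb E[\mathsf{Rev}(S_i^\star)].$$
Sum (3) over $\ell\le T$, divide by $T+1$, and apply (2) to the run without $i$. Since $T/(T+1)\ge1-\varepsilon$, this gives
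$$\lambda T\ln(1/\varepsilon)\,\mathbb E[\mathsf{Pay}_i]+\frac{4\lambda}{\varepsilon^2}\,\mathbb E[\mathsf{Rev}(S_i^\star)]\ \ge\ (1-6\varepsilon)\mathbf q(B_i)-\mathbb E\big[u_i(\mathbf p^{[i]})+\varepsilon\mathbf p^{[i]}(S_i^\star)\big].$$

*All bidders.* Take expectations over the other draws and sum over $i\notin Q$. By Lemma 2.2, the subtracted terms total at most $(1+2\varepsilon)\mathsf{OPT}$. The supporting prices outside the sets $B_i$ total at most $2\varepsilon\,\mathsf{OPT}$. With $\Lambda=\lambda T\ln(1/\varepsilon)+8\lambda/\varepsilon^2=O(\varepsilon^{-2}(\log\log m)^3)$, we get
$$\Lambda\,\mathbb E[\mathsf{Rev}\mid Q]\ \ge\ \sum_{i\notin Q}v_i(S_i^\star)-(1+16\varepsilon)\mathsf{OPT}.$$
The right side is at most $\mathsf{OPT}$ for every $Q$, and its mean is at least $\Delta-18\varepsilon\,\mathsf{OPT}$. So if $\Pr[\psi<\mathsf{OPT}/(4m)]\le\varepsilon$, then
$$\Lambda\,\mathbb E[\mathsf{Rev}]\ge\Delta-19\varepsilon\,\mathsf{OPT}.\tag{4}$$

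*The final mechanism.* Choose uniformly among this mechanism, Lemma 5.1 applied to [AKS21], and a second-price auction for $M$. There are three cases.

- If $v_1(M)\ge\mathsf{OPT}_-$ or $\Delta<38\varepsilon\,\mathsf{OPT}$, the lemma has ratio $O(\gamma\varepsilon\log m)$.
- If the second-highest value for $M$ is at least $\varepsilon^2\mathsf{OPT}/4$, the second-price auction has ratio at most $4/\varepsilon^2$.
- Otherwise $\mathsf{OPT}_-\ge\mathsf{OPT}/2$. Bidders with $v_i(M)<\mathsf{OPT}/(4m)$ contribute at most $\mathsf{OPT}/4$ to $\mathsf{OPT}_-$, so at least $\varepsilon^{-2}$ bidders have $v_i(M)\ge\mathsf{OPT}/(4m)$. The sample misses all of them with probability at most $e^{-1/\varepsilon}\le\varepsilon$. Then (4) gives ratio at most $2\Lambda$. ∎

## 7 Competing with the VCG Revenue

In this section a mechanism is a randomized communication protocol whose transcript determines the allocation and the payments. Each payment lies between zero and the bidder's value for her bundle.

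**Theorem 5.** *There is a constant $c>0$ with the following property. Suppose a truthful-in-expectation mechanism earns, in expectation, at least a $1/(c\log m)$ fraction of the VCG revenue on every submodular instance. Then it uses $2^{\Omega(\sqrt m)}$ bits of communication in the worst case, even with $O(\sqrt m)$ bidders.*

The ratio is tight up to $\mathrm{poly}(\log\log m)$ factors, by Lemma 5.1 and Observation 2.1. The proof hides the correct prices for many small bidders in a disjointness instance held by two other bidders. Smooth perturbations of concave functions were used for welfare lower bounds in [MSV08, DV13].

*Proof.* Let $H=2^K$, $d=H^2$ and $z=d^2$, where $K$ is the largest integer with $z+d\le m$. The items are a set $Z$ of size $z$ and a set $F=\{f_1,\dots,f_d\}$. Any further items are worthless.

There are $d$ *small* bidders. Small bidder $i$ wants only $f_i$ and values it at $w_i$. The $w_i$ are independent: $w_i=2^k$ with probability $2^{-k}$ for $1\le k\le K$, and $w_i=1$ otherwise.

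*Codewords.* For each of the $(K+1)^d$ possible vectors $w$, create a *block* of $2^d$ indices. Let $w^j$ be the vector of the block containing index $j$. Choose sets $X_j\subseteq Z$ of size $z/2$ with $|X_j\cup X_{j'}|\ge0.7z$ for all $j\ne j'$. Random sets work, since there are $2^{o(z)}$ indices and each pair fails with probability $2^{-\Omega(z)}$.

Fix a nonincreasing, twice continuously differentiable $\sigma:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[0.05,\infty)$. For $X\subseteq Z$ put
$$\kappa(X)=\sigma\big(|X|/z-\tfrac12\big),\qquad g_j(X)=\sigma(|X_j\setminus X|/z),\qquad b_j(X)=\kappa(X)g_j(X).$$
Suppose $b_j(X)>0$ and $b_{j'}(X')>0$ with $|X\triangle X'|\le2$. Then $|X_j\cup X_{j'}|\le0.65z+2$, so $j=j'$. We call this the *isolation* property. It implies $\sum_jb_j\le\kappa\le1$.

*Alice and Bob.* For $Y\subseteq F$, let $h_j(Y)=\min\{w^j(Y),H\}$ and $\bar h(Y)=H\min\{|Y|,H\}$. These functions are monotone, submodular and at most $d$. Every marginal value of $h_j$ is at most the corresponding one of $\bar h$, because $w^j_i\ge1$. Define
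$$h(X,Y)=\Big(\kappa(X)-\sum_jb_j(X)\Big)\bar h(Y)+\sum_jb_j(X)h_j(Y).$$
Two further bidders, Alice and Bob, hold index sets $x$ and $y$. With $\phi(s)=3s-s^2$ and a large constant $C$, their valuations are
$$v_A(X\cup Y)=Cd\,\phi(|X|/z)+d\sum_{j\in x}b_j(X)+h(X,Y),$$
$$v_B(X\cup Y)=Cd\,\phi(|X|/z)+d\sum_{j\in y}b_j(Z\setminus X).$$
Both vanish on the empty set and are $O(d)$.

**Claim 7.1.** *For large enough $C$, both valuations are monotone and submodular.*

*Proof.* We check first and second differences. First consider items $e,e'\in Z\setminus X$. By isolation, at most one $b_j$ is nonzero on the four sets between $X$ and $X\cup\{e,e'\}$. Both $\kappa$ and $b_j$ are fixed smooth functions of quantities that change by at most $1/z$ per item. So the terms of $v_A$ after the first have first differences $O(d/z)$ and second differences $O(d/z^2)$.

The first term has first differences at least $Cd/z$ and second differences $-2Cd/z^2$, so it dominates. The same argument settles $v_B$.

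For fixed $X$, the function $h(X,\cdot)$ is a nonnegative combination of monotone submodular functions. It remains to show that Alice's marginal value for $f\in F\setminus Y$ is nonincreasing in $X$. This marginal value equals
$$\kappa(X)\Big[\bar h(f\mid Y)-\sum_jg_j(X)\big(\bar h(f\mid Y)-h_j(f\mid Y)\big)\Big].$$
Both $\kappa$ and the bracket are nonincreasing in $X$. By isolation, the bracket is nonnegative wherever $\kappa>0$. So the product is nonincreasing. ∎

**Claim 7.2.** *If $x\cap y=\{j\}$ and $w^j=w$, then the VCG revenue is at least $\sum_iw_i$.*

*Proof.* By monotonicity, it suffices to consider allocations that give some $X\cup Y$ to Alice, $Z\setminus X$ to Bob, and $F\setminus Y$ to the small bidders who want those items. The two $\phi$-terms are maximized at $|X|=z/2$. Apart from these terms and the constant $w(F)$, the welfare is
$$d\sum_{j'\in x}b_{j'}(X)+d\sum_{j'\in y}b_{j'}(X)+h(X,Y)-w(Y).$$
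If $\beta:=b_j(X)>0$, this is at most $2d\beta+(1-\beta)d\le2d$. If $\beta=0$, the two sums contribute at most $d$ by isolation, and $h\le d$. The value $2d$ is attained at $X=X_j$ and $Y=\emptyset$, so this allocation is optimal.

Without small bidder $i$, Alice could add $f_i$ and gain $h_j(\{f_i\})=w_i$. So bidder $i$ pays at least $w_i$. The total VCG revenue does not depend on which optimal allocation is chosen. ∎

*The reduction.* Let $\mu_0$ be the distribution in which, independently in each block, $x$ and $y$ are uniformly random disjoint sets that each cover a quarter of the block. Let $\mu_w$ be the same, except that in the block of $w$ the two sets share exactly one index. Write $\rho_0(w)$ and $\rho_1(w)$ for the mechanism's expected revenue when the small bidders have values $w$ and $(x,y)$ is drawn from $\mu_0$ and $\mu_w$, respectively.

Under $\mu_0$, the value $w_i$ is independent of all other valuations. By Fact 2.4, each small bidder pays at most 2 in expectation. Alice and Bob pay $O(d)$, so $\mathbb E_w[\rho_0(w)]=O(d)$.

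On the other hand, Claim 7.2 gives $\mathbb E_w[\rho_1(w)]\ge dK/(c\log m)\ge d/(5c)$. For small enough $c$, we can therefore fix a vector $w$ with $\rho_1(w)-\rho_0(w)\ge d$.

Razborov [Raz92] showed that $\Omega(U)$ bits of randomized communication are needed to decide whether two subsets of size $U/4$ in a universe of size $U$ share zero elements or exactly one. Take such an instance with $U=2^d$. Using public coins, Alice and Bob permute it randomly into the block of $w$ and fill the other blocks with random disjoint pairs. The result is a sample from $\mu_0$ or $\mu_w$, according to the answer.

They simulate the mechanism on this sample. The revenue always lies in $[0,O(dH)]$, so $O(H^2)=O(d)$ independent repetitions estimate its mean within $d/3$ with probability at least $2/3$. This decides the instance. Hence the mechanism communicates $\Omega(2^d/d)$ bits, and $d=\Theta(\sqrt m)$. ∎

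## 8 Concluding Remarks and Open Problems

Against the second-copy benchmark, the best competitive ratio of a truthful mechanism is $(\log m)^{a+o(1)}$, where $a=0$ for submodular, $a=1/2$ for XOS, and $a=1$ for subadditive bidders. The first and last exponents are attained in polynomial time.

Two gaps remain. For efficient mechanisms with XOS bidders, we know only that the exponent lies between $1/2$ and $2/3$. For submodular bidders, we have no superconstant lower bound. One factor of $\log\log m$ in our descending-price mechanism comes from guessing the sample size, and the other from the number of discounts. Is there a constant-competitive mechanism for submodular bidders?
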